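# A Smoothness Threshold for Bayesian Optimization with Balance-Aware Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) searches for the maximizer $x^\star$ of an expensive function with the help of a Gaussian process (GP). Diffusion-based Mode Seeking (DMS) labels inputs by $\mu+\rho\sigma$, with a fixed coefficient $\rho$, and treats the largest label as a stand-in for the optimal value. We ask whether this stand-in becomes correct when the algorithm collects its own data. The answer changes abruptly with the smoothness $\nu$ of the prior. For Matérn kernels with $\nu<2$, every rule whose queries have a label at least the largest posterior mean almost surely stays away from every interior local maximizer, however large $\rho$ is. For $\nu>2$ and for the squared exponential kernel, querying the top label reaches an interior $x^\star$ with positive probability for every $\rho>0$. For $\rho\ge1$, it misses $x^\star$ with probability at most $C\rho^{3d+1}e^{-\rho^2/2}$. Both results hold in every dimension $d$, and they place the common Matérn-3/2 and Matérn-5/2 kernels on opposite sides of a threshold.

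## 1 Introduction

Many design and tuning tasks amount to solving
$$\max_{x\in\mathcal X}f(x)$$
from noisy evaluations of $f$. BO does so by maintaining a GP posterior, with mean $\mu_t$ and standard deviation $\sigma_t$, and using it to choose each new query.

Zheng, Wang, Ng and Zhou [1] recently proposed DMS, which trains a conditional diffusion model on the *balance-aware pseudo-labels* $\mu_t+\rho\sigma_t$. They regard the largest pseudo-label as an approximation of $f^\star=f(x^\star)$ and condition the model on it. Their analysis of a single round suggests that a fixed $\rho$ causes no asymptotic bias, and they note that their framework extends to Matérn kernels. They leave the sequential procedure unanalyzed. This raises a basic question: *does the top pseudo-label converge to the optimal value, and does the kernel matter?*

The pseudo-label is an upper confidence bound (UCB), but the theory of GP-UCB does not answer this question. On continuous domains, its guarantees use coefficients that grow with time [2, 3, 4]. Zheng [5] reduces the growth to $\sqrt{\log\log t}$ for the squared exponential (SE) kernel, and shows that a band valid for every design needs $\sqrt{\log t}$ for every Matérn kernel. Mandl and Kekkonen [8] analyze constant coefficients when the objective changes over time.

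The closest works show that a constant coefficient *can* fail. Takeno, Inatsu and Karasuyama [6, Theorem 4.6] construct a finite instance with linear expected regret. Banihashem et al. [7] give failure probabilities and matching positive results for two-armed bandits. In these works, failure comes from an unlucky event. We show that on rough sample paths it is certain.

Our contributions are as follows.

**1).** For Matérn kernels with $\nu<2$, we prove that a fixed coefficient almost surely misses every interior local maximizer. This covers a broad class of rules, and no estimator computed from the infinite run repairs the failure.

**2).** For $\nu>2$ and for the SE kernel, we prove that every $\rho>0$ succeeds with positive probability. A fixed $\rho=(1+o(1))\sqrt{2\log(1/\delta)}$ succeeds with probability at least $1-\delta$ as $\delta\to0$.

Section 2 gives the setting, and Section 3 defines the rules under study. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

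## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^d$. The objective is a continuous sample path of a centered stationary GP on $\mathbb R^d$ with unit variance and known kernel $\kappa$. The kernel is SE or Matérn-$\nu$, with arbitrary fixed length scales. The Matérn spectral density satisfies $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$.

We observe $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\lambda^2)$ and $\lambda>0$. The first $t_0\ge1$ queries form a fixed initial design. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and the algorithm's independent random seed. Thus $x_{t+1}$ is $\mathcal F_t$-measurable, and $\mathcal F_\infty$ describes the entire run.

### 2.2 Diffusion-based Mode Seeking

At time $t$, DMS uses the pseudo-label function
$$\widehat f_t(x)=\mu_t(x)+\rho\,\sigma_t(x).$$
It moves a set of Sobol points uphill on $\widehat f_t$, labels them, and trains a diffusion model on the resulting pairs. It then samples from the model at the largest label and queries the mode of the samples. The main experiments in [1] use $\rho=1$.

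## 3 Methodology

### 3.1 Rules Driven by Pseudo-Labels

We describe a rule only through the labels of its queries. Write $\widehat y_t^\star=\max_{\mathcal X}\widehat f_t$.

**Definition 1.** Fix $\rho\in[0,\infty)$. A query rule is

- *label-respecting* if $\widehat f_t(x_{t+1})\ge\max_{\mathcal X}\mu_t$ for all $t\ge t_0$;
- *asymptotically exact* if $\widehat y_t^\star-\widehat f_t(x_{t+1})\to0$ almost surely;
- *exact* if $\widehat f_t(x_{t+1})=\widehat y_t^\star$ for all $t\ge t_0$.

An exact rule has both other properties. If the pseudo-dataset reaches the top label and the conditional law and its mode are computed exactly, DMS is exact. It then coincides with GP-UCB with a constant coefficient.

The first property is much weaker. For example, suppose that the pseudo-dataset contains a maximizer of $\mu_t$, and that the query misses the dataset's largest label by at most $\rho'\sigma_t(x_{t+1})$. The rule is then label-respecting with coefficient $\rho+\rho'$.

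### 3.2 Proof Strategy

A label-respecting rule rarely samples a whole cube very densely, because it would have to keep querying points that it already believes to be inferior. Near a local maximizer it therefore leaves sparsely sampled holes at many scales. When $\nu<2$, the unresolved fluctuation in a hole is comparable to the gap below the proposed maximum, so infinitely many holes contain a better point.

The difficulty is that the proposed maximizer is selected by the data. We handle this by finding holes along all nested sequences of dyadic cubes at once, in the manner of first-moment arguments for fractal percolation.

When $\nu>2$, curvature dominates the unresolved fluctuation at small scales. Only about $\rho^2$ scales then contribute appreciably to the failure probability.

## 4 Theoretical Analysis

**Notations.** The maximizer $x^\star$ is almost surely unique. A *peak* is a local maximizer of $f$ on $\mathcal X$, which is required to lie in $(0,1)^d$ when $\nu\ge1$. For an asymptotically exact rule, Appendix A shows that $\widehat y_t^\star$ and $f(x_t)$ converge to a common limit $\bar y$.

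**Definition 2.** The *asymptotic bias* of such a rule is $f^\star-\bar y$. It is nonnegative, and it vanishes exactly when $x_t\to x^\star$.

**Theorem 1.** *Let the kernel be Matérn with $0<\nu<2$, and let the rule be label-respecting for some finite $\rho$.*

*(a) Every $\mathcal F_\infty$-measurable point $a\in\mathcal X$ satisfies $\mathbb P(a\text{ is a peak})=0$.*

*(b) Almost surely, no peak lies in the closure of $\{x_t:t\ge1\}$. In particular,*
$$\sup_t f(x_t)<f^\star$$
*almost surely when $\nu<1$, and almost surely on $\{x^\star\in(0,1)^d\}$ when $1\le\nu<2$.*

**Theorem 2.** *Let the kernel be SE or Matérn with $\nu>2$, and let the rule be asymptotically exact.*

*(a) If $\rho>0$ and $x_1\in(0,1)^d$, then $\mathbb P(x_t\to x^\star\in(0,1)^d)>0$.*

*(b) There is a constant $C$, depending only on $d$ and the kernel, such that for all $\rho\ge1$,*
$$\mathbb P(x_t\not\to x^\star)\le C\rho^{3d+1}e^{-\rho^2/2}.$$

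*(c) If the rule is exact, this probability is positive for every finite $\rho$.*

The proofs are in Appendices C–E.

**Remark 1.** Consider the exact rule, given that $x^\star$ is interior. Under Matérn-5/2, the probability of zero asymptotic bias tends to one as $\rho$ grows. Under Matérn-3/2, it is zero for every $\rho$, and the cumulative regret is almost surely linear.

**Remark 2.** Theorem 1 needs a bounded coefficient. For the exact rule with any $\rho_t\to\infty$,
$$\max\sigma_t\le\sigma_t(x_{t+1})+2\max|\mu_t|/\rho_t\longrightarrow0$$
by Appendix A. Hence $\mu_t\to f$ uniformly, and the run determines $x^\star$.

**Remark 3.** The guarantee in [1] concerns one round and an objective in a reproducing kernel Hilbert space (RKHS). It uses the decay of the posterior variance averaged over a reference distribution. A positive asymptotic bias forces $\sigma_\infty\not\equiv0$, so that decay cannot be assumed for data collected by the rule itself.

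## 5 Conclusion

Whether the top pseudo-label can stand in for the optimal value depends on the smoothness of the prior. Above smoothness two, a fixed coefficient makes failure as unlikely as desired. Below smoothness two, no fixed coefficient finds an interior maximizer, even with a perfect generative model.

## A Additional Background

For a stopping time $\tau$, write $\mathbb P_\tau$, $\mathbb E_\tau$ and $\mathrm{sd}_\tau$ for conditioning on $\mathcal F_\tau$. Put $\Delta_\tau=f-\mu_\tau$. Let $\mathcal H$ be the RKHS of $\kappa$ on $\mathbb R^d$, and define
$$\|h\|_{(\tau)}^2=\|h\|_{\mathcal H}^2+\lambda^{-2}\sum_{i\le\tau}h(x_i)^2.$$
For finite $\tau$, the error $\Delta_\tau$ is conditionally a centered GP, whose covariance $\kappa_\tau$ is the reproducing kernel of this norm. The posterior at $\tau=\infty$ is also Gaussian, and $\mu_t,\sigma_t$ converge uniformly to $\mu_\infty,\sigma_\infty$ [9]. If the paths are $C^2$, Banach-valued martingale convergence gives $\mu_t\to\mu_\infty$ in $C^2(\mathcal X)$.

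We use four standard facts. Here $\ell$ is a finite linear combination of point values, or of derivatives when these exist.

**(G1)** For $h\in\mathcal H$,
$$|\ell(h)|/\|h\|_{(\tau)}\le\mathrm{sd}_\tau\,\ell(f)\le\mathrm{sd}\,\ell(f).$$
Since the prior covariance dominates $\kappa_\tau$, also $\mathbb E_\tau N(\Delta_\tau)\le\mathbb EN(f)$ for every continuous seminorm $N$.

**(G2)** If $\ell$ averages over $n$ of the first $\tau$ queries, then $\mathrm{sd}_\tau\,\ell(f)\le\lambda/\sqrt n$.

**(G3)** Let $\tau$ be finite and let $h_1,\dots,h_n\in\mathcal H$ be linearly independent. Under $\mathbb P_\tau$ we can write $f=g+\sum_i\xi_ih_i$, where $\xi$ is a Gaussian vector independent of $g$. Its covariance is the inverse Gram matrix for $\|\cdot\|_{(\tau)}$. By Hadamard's inequality, its density is at most $\prod_i\|h_i\|_{(\tau)}$.

**(G4)** On any fixed compact set, $f$ almost surely has a unique maximizer [10, Lemma 2.6].

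We also use the Cameron–Martin and Fernique theorems, Gaussian concentration, and the bounds of Dudley and Sudakov [11, 12]. Lévy's Borel–Cantelli lemma [13] states that, almost surely, adapted events occur infinitely often exactly when the sum of their conditional probabilities given the past diverges.

Let $\mathcal A$ be the set of subsequential limits of $(x_t)$. By (G1), (G2) and continuity of $\kappa$, we have $\sigma_\infty=0$ on $\mathcal A$. Hence $\sigma_t(x_{t+1})\to0$. Conditioning on $\mathcal F_\infty$ and using a countable dense subset of $\mathcal A$ shows that $f=\mu_\infty$ on $\mathcal A$ almost surely.

For an asymptotically exact rule, uniform convergence now gives $\widehat y_t^\star\to\bar y$, where
$$\mu_\infty+\rho\sigma_\infty\le\bar y\ \text{ on }\mathcal X,\qquad f=\mu_\infty=\bar y\ \text{ on }\mathcal A.\tag{1}$$

## B Limitations

We do not settle $\nu=2$, boundary maximizers for $1\le\nu<2$, or the possibility of interior success with $\rho=0$ for $\nu>2$. Theorem 1 does not quantify the limiting gap, which may be very small. Kernel parameters are fixed and correct. A trained network with persistent error need not satisfy Definition 1, and its error may itself supply exploration. We report no experiments.

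## C Failure Below Smoothness Two

Assume the hypotheses of Theorem 1. Constants may depend on $d,\kappa,\lambda,\rho,t_0$, but never on a scale or location. Set
$$r_j=2^{-j},\qquad s_j=r_j^\nu,\qquad m_j=\lceil s_j^{-2}\rceil,\qquad n_j=m_0+\dots+m_j\le Cs_j^{-2}.$$
The lemmas in this appendix and the next are proved in Appendix E.

### C.1 Local Estimates

Let $p=\lfloor\nu\rfloor+1\in\{1,2\}$. For a ball $B$, define the seminorm $\Omega_B(g)=\inf_P\sup_B|g-P|$, where $P$ ranges over polynomials of degree less than $p$.

**Lemma 1.**

*(i) If $B$ has radius $r$, then $\mathbb E\Omega_B(f)\le Cr^\nu$. If $\nu<1$, then also $\mathrm{sd}(f(x)-f(x'))\le C|x-x'|^\nu$.*

*(ii) If $B_j$ has radius $2\sqrt d\,r_j$, then $\sum_j s_j^{-2}\Omega_{B_j}(h)^2\le C\|h\|_{\mathcal H}^2$.*

*(iii) For $\psi\in C_c^\infty$ and $r\le1$, the bump $\psi_{z,r}=r^\nu\psi((\cdot-z)/r)$ has $\mathcal H$-norm at most $C_\psi$. A sum of $n$ bumps $\psi_{z,r_j}$ with distinct $j$ has norm at most $C_\psi\sqrt n$.*

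Partition $\mathcal X$ into nested dyadic cubes, and call those of side $r_k$ the *$k$-cells*. A *$k$-block* is a cube made of $b^d$ such cells, where $b=1$ if $\nu<1$ and $b=4d+1$ otherwise.

The *filling time* of a $k$-cell is the time $t$ at which $x_{t+1}$ is its $m_k$-th query, or $\infty$ if there is none. For a union $V$ of $k$-cells, let $T_k(V)$ be the largest of their filling times. This is a stopping time. When it is finite, the next query lies in $V$.

**Lemma 2.** *Let $V$ be a $k$-block with $k\ge1$, and let $V^+$ be its closed $2br_k$-neighborhood. At every finite stopping time $\tau\ge T_k(V)$,*
$$\mathbb E_\tau\sup_{V^+}|\Delta_\tau|\le C_0s_k,\qquad\sup_{V^+}\sigma_\tau\le C_0s_k.$$

### C.2 Estimates Along All Chains

A *chain* is a sequence $Q_0\supset Q_1\supset\cdots$ in which $Q_j$ is a $j$-cell. Each point of $\mathcal X$ determines a chain. For a fixed chain, let $\tau_j\le\infty$ be the time of the $n_j$-th query in $Q_j$. These stopping times are nondecreasing and tend to infinity.

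For each pair $(Q_j,Q_{j+1})$, fix two $(j+4)$-cells $W_j,W_j'$ whose concentric doubles are disjoint and lie in $Q_j\setminus Q_{j+1}$. These are the *test cubes* of scale $j$. Along a chain, all doubled test cubes are disjoint.

The next lemma is the main consequence of respecting the labels.

**Lemma 3.** *For every $\delta>0$ and all sufficiently large $M$, every test cube $W$ of every scale $j$ satisfies*
$$\mathbb P_{\tau_j}\big(T_{j+M}(W)<\infty\big)\le\delta.$$

A statement about the scales $1,\dots,J$ holds *eventually* if, almost surely, it holds for all large $J$ and all chains simultaneously. Our statements depend on only the first $J+O(1)$ cubes. By a union bound and Borel–Cantelli, it suffices to bound their failure probability for a fixed chain by $C4^{-dJ}$.

**Lemma 4.** *There is $c_0>0$ such that, eventually, all but $J/8$ scales satisfy*
$$\Big|\sup_{W_j}f-\sup_{W'_j}f\Big|\ge c_0s_j.\tag{2}$$

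**Lemma 5.** *There are a constant $C_1$ and random variables $K_j\ge0$ attached to each chain such that, eventually, $\sum_{j=1}^JK_j\le C_1J$. Along the chain of any peak $a$, for all large $j$,*
$$\inf_{Q_j}f\ge f(a)-K_js_j,\qquad \max_{\mathcal X}\mu_t\ge f(a)-K_js_j\quad(\tau_j\le t<\tau_{j+1}).$$

Given integers $M$ and $R$, call a query $x_{t+1}$ in a test cube $W$ of scale $j$ *late* if $t\ge T_{j+M}(W)$. Call scale $j$ *misled* if one of its test cubes has at least $Rm_j$ late queries, and the first $Rm_j$ of them satisfy $\Delta_t(x_{t+1})\le-c_0s_j/4$.

**Lemma 6.** *For every $M$ and all sufficiently large $R$, eventually at most $J/8$ scales are misled.*

A *hole* of scale $j$ is a $(j+M)$-cell inside $W_j$ or $W_j'$ that receives at most $m_{j+M}+Rm_j$ queries during the entire run.

**Lemma 7.** *There are $M$ and $R$ for which the following holds almost surely. For every peak $a$ and all large $J$, at least $J/4$ scales $j\le J$ of its chain have a hole and satisfy $\inf_{Q_j}f\ge f(a)-8C_1s_j$.*

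### C.3 Proof of Theorem 1

**Part (a).** Condition on $\mathcal F_\infty$. This fixes $a$, its chain and all holes. For each scale $j$ that has a hole, choose one and let $z_j$ be its center.

A bump of height $s_{j+M}$ supported in this hole has $\|\cdot\|_{(\infty)}$-norm at most $C$, by Lemma 1(iii) and the bound on the number of queries. It vanishes at $a$ and at all other $z_i$. By (G1), the conditional standard deviation of $f(z_j)$, given $f(a)$ and the earlier values $f(z_i)$, is at least $cs_j$.

Under this conditioning, let $\pi_j$ be the probability that $f(z_j)>f(a)$, and let $\pi_j'$ be the probability that $f(z_j)\ge f(a)-8C_1s_j$. With $\Phi$ the standard normal distribution function,
$$\pi_j'\le\Phi\big(\Phi^{-1}(\pi_j)+8C_1/c\big).$$

On the event that $a$ is a peak, $f(z_j)>f(a)$ occurs only finitely often. Lévy's lemma gives $\sum_j\pi_j<\infty$ almost surely on this event, and hence $\sum_{j\le J}\pi_j'=o(J)$. By the strong law for bounded martingale differences, only $o(J)$ scales $j\le J$ have a hole with $f(z_j)\ge f(a)-8C_1s_j$. This contradicts Lemma 7, so the event is null.

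**Part (b).** By part (a), no $x_t$ is a peak. For each closed ball $B$ with rational center and radius, let $a_B$ be the lexicographically first maximizer of $\mu_\infty$ on $\mathcal A\cap B$. Put $a_B=0$ if this set is empty. Almost surely, no $a_B$ is a peak.

By (G4), any peak in $\mathcal A$ is the unique maximizer of $f$ on some $B\cap\mathcal X$. Since $f=\mu_\infty$ on $\mathcal A$, it would equal $a_B$. The last assertion follows from compactness and the uniqueness of $x^\star$. ∎

## D Success Above Smoothness Two

Assume the hypotheses of Theorem 2. In part (b) and in Lemmas 8 and 9, constants depend only on $d$ and $\kappa$.

The paths lie in $C^{2,\alpha}(\mathcal X)$ for some $\alpha\in(0,1)$, and $\|f\|_{C^{2,\alpha}}$ has Gaussian tails. We normalize the smoothness norms so that they bound all the corresponding directional derivatives. Abbreviate
$$\mu=\mu_\infty,\qquad\sigma=\sigma_\infty,\qquad\Delta=f-\mu,\qquad D=\bar y-\mu.$$
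By (1), $D\ge\rho\sigma$. Call $x$ *stationary* if $\partial_if(x)=0$ for every coordinate in which $x$ is strictly between $0$ and $1$. Let $\mathbf e_i$ denote the coordinate vectors.

### D.1 Auxiliary Bounds

**Lemma 8.** *If $u>0$ and $x\pm u\mathbf e_i\in\mathcal X$, then*
$$|\partial_i\mu(x)|+\min(\rho,1)\,\mathrm{sd}_\infty\partial_if(x)\le2D(x)/u+(\|\mu\|_{C^2}+C)u.$$
*In particular, if $\rho>0$, each zero of $D$ is $\mathbb P_\infty$-almost surely stationary.*

**Lemma 9.** *Almost surely, $f$ has no interior critical point with singular Hessian. Moreover, for some $c>0$ and all $\eta\in(0,1)$,*
$$\mathbb P\big(\text{some stationary }a\ne x^\star\text{ has }f(a)\ge f^\star-\eta\big)\le C\eta^c.$$

### D.2 Proof of Theorem 2(a)

Let $Z=\{D=0\}$, which contains $\mathcal A$. We first show that $Z\subset(0,1)^d$ with positive probability. We have
$$\mu_1=\frac{y_1\kappa(\cdot,x_1)}{1+\lambda^2},\qquad \mathbb E_1\sup_{\mathcal X}|\mu-\mu_1|\le\mathbb E\sup_{\mathcal X}|f|.$$
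On $\partial\mathcal X$, the function $\kappa(\cdot,x_1)$ is bounded away from $1$. For large $y_1$, therefore, $\mu(x_1)>\max_{\partial\mathcal X}\mu$ with conditional probability at least $1/2$. This implies $Z\subset(0,1)^d$.

Fix such a history and $a\in Z$. By (1) and Lemma 8, $\Delta(a)$, $\nabla\Delta(a)$ and $\nabla\mu(a)$ vanish. Put $H=-\nabla^2\mu(a)$. Expanding $D\ge\rho\sigma$ to second order gives
$$v^\top Hv\ge\rho\,\mathrm{sd}_\infty\big(v^\top\nabla^2f(a)v\big)\quad\text{for all }v.$$
Suppose that $Hv=0$ for some $v\ne0$. Apply this inequality to $v$ and to $v+\varepsilon v'$, and let $\varepsilon\to0$. It follows that $v'^\top\nabla^2f(a)v$ has zero posterior variance for every $v'$. Thus $\nabla^2f(a)v=-Hv=0$, which Lemma 9 excludes for almost every history.

Hence $H$ is positive definite at each point of $Z$. The compact set $Z$ is therefore finite, and $D(x)\ge c'\operatorname{dist}(x,Z)^2$ for some history-dependent $c'>0$. On the other hand,
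$$|\Delta(x)|\le\|\Delta\|_{C^2}\operatorname{dist}(x,Z)^2.$$
A centered Gaussian measure on the separable space $C^2(\mathcal X)$ charges every ball around zero. So $\mathbb P_\infty(\Delta\le D\text{ on }\mathcal X)>0$. On this event $f^\star=\bar y$ and $x^\star\in Z$. ∎

### D.3 Proof of Theorem 2(b)

We may assume that $\rho$ is large. By Fernique's theorem and Jensen's inequality, we can choose $\Lambda=C\rho\ge\rho$ so that each of
$$G_f=\{\|f\|_{C^2}\le\Lambda\},\qquad G_\mu=\{\|\mu\|_{C^2}\le\Lambda\}$$
fails with probability at most $e^{-\rho^2}$. On $G_\mu$ we have $D\le2\Lambda$. Failure of the rule means $\Delta(x^\star)>D(x^\star)$. For $j\ge0$, define
$$X_j=\{x:\Lambda r_j^2/2<D(x)\le2\Lambda r_j^2\}.$$

**Step 1: few cells meet $X_j$.** This count is analogous to the bound on near-optimal cells in [5]. For a $j$-cell $Q$, let $I(Q)$ be the set of coordinates in which $Q$ touches neither end of $[0,1]$.

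Suppose that $G_\mu$ holds and $Q$ meets $X_j$. Apply Lemma 8 with $u=r_j$, and then move to the center $z$ of $Q$. For $i\in I(Q)$, the posterior mean and standard deviation of $\partial_if(z)$ are $O(\Lambda r_j)$. Hence the event
$$\{|\partial_if(z)|\le C\Lambda r_j\text{ for all }i\in I(Q)\}$$
has posterior probability at least $1/2$. Its prior probability is at most $(C\Lambda r_j)^{|I(Q)|}$.

At most $2^dr_j^{-|I|}$ cells have $I(Q)=I$. Summing gives
$$\mathbb E\big[\mathbf 1_{G_\mu}\,\#\{Q:Q\cap X_j\ne\emptyset\}\big]\le C\rho^d.$$

**Step 2: each cell rarely causes failure.** Divide such a cell into $\lceil\rho\rceil^d$ equal cubes. On one of them, let $P$ be the first-order Taylor polynomial of $\Delta$ at the center. At points of $X_j$ in this cube,
$$\mathrm{sd}_\infty(\Delta-P)\le Cr_j^2/\rho^2\le CD/\rho^3,$$
and $|\Delta-P|\le CD/\rho^2$ on $G_f\cap G_\mu$.

The polynomial $P$ has $d+1$ centered Gaussian coefficients. Thus $P(x)\le\chi\,\mathrm{sd}_\infty P(x)$ for all $x$, where $\chi$ is the norm of a standard Gaussian vector of dimension at most $d+1$. Since $\sigma\le D/\rho$, the inequality $\Delta(x)>D(x)$ at such a point forces $\chi\ge\rho-C/\rho$ on $G_f\cap G_\mu$. This bound on $\chi$ has posterior probability at most $C\rho^{d-1}e^{-\rho^2/2}$. With Step 1,
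$$\mathbb P\big(G_f\cap G_\mu,\ f^\star>\bar y,\ x^\star\in X_j\big)\le C\rho^{3d-1}e^{-\rho^2/2}.\tag{3}$$

**Step 3: very small scales are negligible.** Put $s=2\Lambda r_J^2$, with $J$ large enough that $s<1/2$, and let $X=\{D\le s\}$. On $X$ we have $\sigma\le s$. An $s$-net of $X$ and (G1) give
$$\mathbb E_\infty\sup_X|\Delta|\le Cs\sqrt{\log(1/s)}.$$
Thus $\sup_X|\Delta|\le\sqrt s$ except with probability $Cs^{1/4}$.

If this bound holds, $f^\star>\bar y$ and $x^\star\in X$, then $0<f^\star-\bar y\le\sqrt s$. By (1) and Lemma 8, $\bar y$ is the value of a stationary point. Lemma 9 bounds the probability of this situation by $Cs^{c/2}$.

Taking $J=\lceil C\rho^2\rceil$ makes both terms at most $Ce^{-\rho^2}$. Summing (3) over $j<J$ completes the proof. ∎

### D.4 Proof of Theorem 2(c)

Suppose that the rule succeeds almost surely. Then $\mathbb P_\infty(f\le\bar y)=1$, so $\sigma_\infty\equiv0$. Hence $\mu_t\to f$ in $C^1$, and $\mathrm{sd}_t\,\partial_if\to0$ uniformly by Dini's theorem.

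The space $\mathcal H$ contains a function whose partial derivatives are all at most $-1$ on $\mathcal X$, namely a suitable multiple of a Gaussian centered at $(-1,\dots,-1)$. So with positive probability, $\partial_if\le-1/2$ on $\mathcal X$ for all $i$. On this event, uniformly in $x$,
$$\widehat f_t(x)-\widehat f_t(0)\le-(1/2-o(1))\|x\|_1.$$
The exact rule then eventually queries only $0$, so it uses finitely many locations. Some $h\in\mathcal H$ vanishes at all of them without vanishing on $\mathcal X$. By (G1), $\sigma_\infty\not\equiv0$, a contradiction. ∎

## E Proofs of the Lemmas in Appendices C and D

### E.1 Proof of Lemma 1

**Part (i).** Center $B$ at the origin. For $|\omega|\le1/r$, let $\phi_x(\omega)$ be $e^{i\omega\cdot x}$ minus its Taylor polynomial in $x$ of degree $p-1$. For larger $|\omega|$, let $\phi_x(\omega)=e^{i\omega\cdot x}$. For $x,x'\in B$,
$$|\phi_x|\le\min(1,r|\omega|)^p,\qquad|\phi_x-\phi_{x'}|\le2\min(1,r|\omega|)^{p-1}\min(1,|\omega||x-x'|).$$

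Replacing $e^{i\omega\cdot x}$ by $\phi_x$ in the spectral representation subtracts a polynomial of degree less than $p$ from $f$. Since $S\le C|\omega|^{-2\nu-d}$ and $\nu<p$, the remainder has variance at most $Cr^{2\nu}$. Its increments have variance at most $Cr^{2\nu}(|x-x'|/r)^\nu$. Dudley's bound gives the first claim. For the second, integrate $\min(2,|\omega||x-x'|)^2$ against $S$.

**Part (ii).** Write $h(x)=\int e^{i\omega\cdot x}g\sqrt S\,d\omega$, with $\|g\|_2=\|h\|_{\mathcal H}$. For $l\in\mathbb Z$, let $g_l$ be the $L^2$ norm of $g$ on $\{2^l\le|\omega|<2^{l+1}\}$. The bound on $\phi_x$ and Cauchy–Schwarz give
$$s_j^{-1}\Omega_{B_j}(h)\le C\sum_lg_l\,2^{(j-l)\nu}\min(1,2^{p(l-j)}).$$
The convolution kernel is summable because $0<\nu<p$. Young's inequality proves the claim.

**Part (iii).** For $r'\le r\le1$,
$$|\langle\psi_{z,r},\psi_{z,r'}\rangle_{\mathcal H}|\le C(rr')^{\nu+d}\sup|\widehat\psi|\int|\widehat\psi(r\omega)|(1+|\omega|)^{2\nu+d}d\omega\le C_\psi(r'/r)^{\nu+d}.$$
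Both claims follow. ∎

### E.2 Proof of Lemma 2

Each cell of $V$ has at least $m_k-1\ge m_k/2$ queries. Let $B\supset V^+$ be a ball of radius $Cr_k$.

If $\nu<1$, let $\ell_0$ average over the queries in $V$. If $\nu\ge1$, let $\ell_0,\dots,\ell_d$ average over the queries in the lowest corner cell and in its translates by $4dr_k\mathbf e_i$. The barycenters of these queries form a simplex with edge matrix $4dr_k(I+E)$, where $\|E\|\le1/4$.

In both cases, every polynomial of degree less than $p$ satisfies $\sup_B|P|\le C\sum_i|\ell_i(P)|$. Therefore, for continuous $g$,
$$\sup_B|g|\le C\Omega_B(g)+C\sum_i|\ell_i(g)|.$$
Apply this to $\Delta_\tau$, and use (G1), (G2) and Lemma 1(i). The bound on $\sigma_\tau$ follows because $\Delta_\tau(x)$ is centered Gaussian. ∎

### E.3 Proof of Lemma 3

Put $k=j+M$, $w=r_k$ and $s=s_k$. All fine levels $l$ used below are taken large enough that $m_l-1\ge\max(n_j,t_0)$. This requires only a lower bound on $l-j$. Their filling times in $W$ are then at least $\max(\tau_j,t_0)$. In particular, we may assume $\tau_j<\infty$.

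**Case $1\le\nu<2$.** Let $z$ be the center of $W$. Choose $k$-blocks $V_1$ and $V_2=V_1+2bw\mathbf e_1$ inside $W$ and within distance $Cw$ of $z$. Put $V=V_1\cup V_2$ and $T_i=T_k(V_i)$.

If $T_i<\infty$, the next query lies in $V_i$. Respecting the labels and Lemma 2 give
$$\sup_{V_i}f\ge\sup_Vf-\rho C_0s-2\sup_V|\Delta_{T_i}|.$$
If $T_k(W)<\infty$, this holds for both blocks. By Lemma 2 and Markov's inequality, for every $K>0$,
$$\mathbb P_{\tau_j}(T_k(W)<\infty)\le\frac CK+\mathbb P_{\tau_j}\Big(\big|\sup_{V_2}f-\sup_{V_1}f\big|\le Ks\Big).\tag{4}$$

Take $\psi$ supported in the open ball of radius $1/2$, with $\psi(x)=x\cdot\mathbf e_1$ for $|x|\le1/4$. Fix a constant integer $k_0$ such that $V$ lies within distance $r_{k-k_0}/4$ of $z$, and let
$$h=\sum_{i=j+4}^{k-k_0}\psi_{z,r_i}.$$
The sum has $n=M-k_0-3$ terms. It is supported in $W$ and bounded by $Cs_j$. At time $\tau_j$, the cube $W$ has at most $n_j$ queries. Lemma 1(iii) therefore gives $\|h\|_{(\tau_j)}\le C\sqrt n$.

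On $V$, the function $h$ is affine, with slope $\sum_ir_i^{\nu-1}\ge nw^{\nu-1}$ in direction $\mathbf e_1$. Thus $\inf_{V_2}h-\sup_{V_1}h\ge ns$.

Write $f=g+\xi h$ as in (G3). For fixed $g$, the difference of suprema in (4) increases in $\xi$ at rate at least $ns$. The density of $\xi$ is at most $C\sqrt n$. Hence the last probability in (4) is at most $CK/\sqrt n$. Choose $K$ large, and then $M$ large.

**Case $0<\nu<1$.** We choose large parameters $K,n,M',M$ in that order. Put $k'=j+M'$, $w'=r_{k'}$ and $s'=s_{k'}$.

Let $\tau$ be the *smallest* filling time of the $k'$-cells of $W$. It suffices to bound $\mathbb P_\tau(T_k(W)<\infty)$ when $\tau<\infty$. Let $q=x_{\tau+1}$, and let $z$ be the center of its $k'$-cell. For $M'\ge n+6$, one choice of sign makes all the points
$$z_l=z\pm2^lw'\mathbf e_1,\qquad l=1,\dots,n,$$
centers of $k'$-cells in $W$. Put $v_l=\sigma_\tau(z_l)$.

*Step 1: some error $\Delta_\tau(z_l)$ is likely to be very negative.* We have
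$$cs'\le v_l\le C(2^lw')^\nu.\tag{5}$$
For the lower bound, apply (G1) to a bump in the cell of $z_l$, which has fewer than $m_{k'}$ queries. The upper bound follows from Lemma 2 at $z$ and Lemma 1(i).

The function $g=\kappa_\tau(\cdot,z_l)/v_l$ satisfies $\|g\|_{(\tau)}=1$ and $g(z_l)=v_l$. By Lemma 1(i), $g\ge v_l/2$ on the ball of radius $c_1v_l^{1/\nu}$ around $z_l$, for a small constant $c_1$. This ball therefore contains at most $4\lambda^2/v_l^2$ of the first $\tau$ queries. By (5), we can take $c_1$ so small that it contains no other $z_{l'}$.

A bump supported in this ball, with height $c_1^\nu v_l$, has bounded $\|\cdot\|_{(\tau)}$-norm. By (G1), the standard Gaussian variables $\Delta_\tau(z_l)/v_l$ have pairwise $L^2$ distances at least $c$. Sudakov's bound, Gaussian concentration and (5) now give, for every $K'>0$,
$$\mathbb P_\tau\big(\Delta_\tau(z_l)\ge-K's'\text{ for all }l\big)\le\exp\Big(-\tfrac12\big(c\sqrt{\log n}-CK'\big)_+^2\Big).\tag{6}$$

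*Step 2: filling $W$ rules out such an error.* Since $\sigma_\tau(q)\le C_0s'$, Doob's inequality shows that
$$\inf_{t\ge\tau}\mu_t(q)\ge\mu_\tau(q)-Ks'\tag{7}$$
except with conditional probability $C_0^2/K^2$.

Let $U_l$ be the $k$-cell containing $z_l$, and put $t_l=T_k(U_l)\ge\tau$. When $t_l<\infty$, put $q_l=x_{t_l+1}$. On (7), respecting the labels at times $t_l$ and $\tau$ gives
$$\mu_{t_l}(q_l)+\rho C_0s\ \ge\ \mu_{t_l}(q)\ \ge\ \mu_\tau(q)-Ks'\ \ge\ \mu_\tau(q_l)-(K+\rho C_0)s'.$$
If also $T_k(W)<\infty$, it follows that
$$\Delta_\tau(z_l)\ge-(K+2\rho C_0)s'-Y\quad\text{for every }l,$$
where
$$Y=\sum_{l=1}^n\Big(|\Delta_{t_l}(q_l)|\,\mathbf 1\{t_l<\infty\}+\sup_{x,x'\in U_l}|\Delta_\tau(x)-\Delta_\tau(x')|\Big).$$
Lemmas 1 and 2 and (G1) give $\mathbb E_\tau Y\le Cns$.

Thus $\mathbb P_\tau(T_k(W)<\infty)$ is at most the sum of three terms: $C_0^2/K^2$, the bound (6) with $K'=K+2\rho C_0+1$, and $Cn2^{-(M-M')\nu}$. The stated order of choices makes each term at most $\delta/3$. ∎

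### E.4 Proof of Lemma 4

Fix a chain and a set $I$ of scales. For $j\in I$, take a bump $h_j$ equal to $s_j$ on $W_j$ and supported in its double. By (G3) at time zero, $f=g+\sum_{j\in I}\xi_jh_j$, where $\xi$ has density at most $C^{|I|}$.

Given $g$, the difference of suprema at scale $j$ is a constant plus $\xi_js_j$. Hence (2) fails for all $j\in I$ with probability at most $(2Cc_0)^{|I|}$. For small $c_0$, a union bound over sets with $|I|\ge J/8$ gives $2^J(2Cc_0)^{J/8}\le4^{-dJ}$. ∎

### E.5 Proof of Lemma 5

Fix a chain. Let *batch $j$* consist of the queries in $Q_j$ with ranks $n_{j-1}+1,\dots,n_j$, as far as they occur. They occur during $(\tau_{j-1},\tau_j]$, so the batches are disjoint. Membership is known before the response is observed.

Let $\bar\epsilon_j$ be the sum of the noises in batch $j$, divided by $m_j$. Let $B_j$ be the ball of radius $2\sqrt d\,r_j$ concentric with $Q_j$. Define
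$$A_j=\frac{|\bar\epsilon_j|}{s_j},\qquad A_j'=\sup_{\tau_j\le t<\tau_{j+1}}\frac{|\mathbb E_t\bar\epsilon_j|}{s_j},\qquad K_j=\frac{4\Omega_{B_j}(f)}{s_j}+A_j+A_j',$$
where an empty supremum is zero.

**The sum of the $K_j$.** By Lemma 1, the seminorm $\sum_{j\le J}s_j^{-1}\Omega_{B_j}$ has mean at most $CJ$ at $f$. It is at most $C\sqrt J$ on the unit ball of $\mathcal H$. By Gaussian concentration, it exceeds a large constant times $J$ with probability at most $4^{-dJ}$.

In the filtration $\mathcal F_t\vee\sigma(f)$, the noises are Gaussian martingale differences. Applying the exponential supermartingale for each choice of signs gives
$$\mathbb E\exp\Big(\sum_{j\le J}A_j\Big)\le(2e^{\lambda^2/2})^J,\qquad\mathbb E_{\tau_{j-1}}e^{A_j}\le2e^{\lambda^2/2}.$$

Doob's $L^2$ inequality for the submartingale $\exp(|\mathbb E_t\bar\epsilon_j|/(2s_j))$ gives $\mathbb E_{\tau_{j-1}}e^{A_j'}\le C$. Moreover, $A_j'$ is $\mathcal F_{\tau_{j+1}}$-measurable. Successive conditioning shows that the sums of $A_j'$ over even and over odd $j\le J$ each have exponential moment at most $C^J$. Markov's inequality proves the first assertion for large $C_1$.

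**The bounds at a peak.** Let $x\in Q_j$. If $\nu<1$, then $f(a)-f(x)\le2\Omega_{B_j}(f)$. If $\nu\ge1$, the peak is interior, so $f(2a-x)\le f(a)$ for large $j$. Second differences annihilate affine functions, and hence
$$f(a)-f(x)\le2f(a)-f(x)-f(2a-x)\le4\Omega_{B_j}(f).$$
This proves the first bound.

For $t\ge\tau_j$, let $\ell_j$ average over batch $j$. The quantity $\ell_j(f)+\bar\epsilon_j$ has been observed, so
$$\max\mu_t\ge\ell_j(\mu_t)=\ell_j(f)+\bar\epsilon_j-\mathbb E_t\bar\epsilon_j.$$
This proves the second bound. ∎

### E.6 Proof of Lemma 6

Fix a chain, a set $I$ of at least $J/8$ scales, and one test cube for each $j\in I$. Set $\theta_t=s_j$ if $x_{t+1}$ is among the first $Rm_j$ late queries in the chosen cube of scale $j$. Otherwise set $\theta_t=0$. Then $\theta_t$ is $\mathcal F_t$-measurable and $\sum_t\theta_t^2\le2R|I|$.

Write
$$\Delta_t(x_{t+1})=\big(y_{t+1}-\mu_t(x_{t+1})\big)-\epsilon_{t+1}.$$
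The first term is centered Gaussian given $\mathcal F_t$, with variance at most $1+\lambda^2$. The second is centered Gaussian given $\mathcal F_t\vee\sigma(f)$. A martingale tail bound for each term, in its own filtration, gives
$$\mathbb P\Big(\sum_t\theta_t\Delta_t(x_{t+1})\le-c_0R|I|/4\Big)\le2e^{-cR|I|}.$$
This event occurs if every scale in $I$ is misled through its chosen cube. There are at most $3^J$ choices of $I$ and the cubes, so a large $R$ suffices. ∎

### E.7 Proof of Lemma 7

By Lemma 5, eventually
$$\sum_{j\le J}s_j^{-1}\sum_{i\ge j+L}K_is_i\le C_1\sum_{l\ge L}2^{-l\nu}(J+l).$$
Fix $L\ge1$ so that the right side is at most $c_0J/16$. Then each of the conditions
$$\sum_{i\ge j+L}K_is_i\le c_0s_j/2,\qquad K_j\le8C_1\tag{8}$$
fails at no more than $J/8$ scales.

Let $E_j$ be the event that some test cube $W$ of scale $j$ has $T_{j+M}(W)$ finite and at most $\tau_{j+L}$. This event belongs to $\mathcal F_{\tau_{j+L}}$, and $\mathbb P_{\tau_j}(E_j)\le2\delta$ by Lemma 3.

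Any set of at least $J/8$ scales contains at least $J/(8L)$ in one residue class modulo $L$. Successive conditioning thus bounds the probability that at least $J/8$ of the $E_j$ occur by $2^J(2\delta)^{J/(8L)}$. Choose $\delta$ to make this at most $4^{-dJ}$. Next choose $M$ as in Lemma 3, and so large that
$$2^{M-4}\ge b,\qquad\rho C_02^{-M\nu}\le c_0/4.$$
Finally, choose $R$ by Lemma 6.

Now take a peak $a$. Discard the scales at which (2) fails, either condition in (8) fails, $E_j$ occurs, or the scale is misled. These are at most $5J/8$ scales. Also discard the finitely many initial scales at which the bounds of Lemma 5, or the inequality $f\le f(a)$ on $Q_j$, fail. At least $J/4$ scales remain for large $J$.

At each remaining scale, the required lower bound on $f$ holds by Lemma 5 and (8). By (2), some test cube $W$ satisfies $\sup_Wf\le f(a)-c_0s_j$. If $T_{j+M}(W)=\infty$, one of its cells is never filled and is a hole.

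Otherwise $T_{j+M}(W)>\tau_{j+L}$. The cube $W$ is covered by $(j+M)$-blocks contained in it. By Lemmas 2 and 5 and (8), every late query in $W$ satisfies
$$\mu_t(x_{t+1})\ge\max\mu_t-\rho C_0s_{j+M}\ge f(a)-\tfrac34c_0s_j.$$
Hence $\Delta_t(x_{t+1})\le-c_0s_j/4$. The scale is not misled, so there are fewer than $Rm_j$ late queries. The last cell of $W$ to be filled is therefore a hole. ∎

### E.8 Proof of Lemma 8

For a suitable choice of sign, Taylor's theorem gives
$$D(x\pm u\mathbf e_i)\le D(x)-u|\partial_i\mu(x)|+\|\mu\|_{C^2}u^2.$$
For either sign, Taylor's theorem in $L^2$ and (G1) give
$$\sigma(x\pm u\mathbf e_i)\ge u\,\mathrm{sd}_\infty\partial_if(x)-\sigma(x)-Cu^2.$$
Combine these with $D\ge\min(\rho,1)\sigma$ at both points. For the last assertion, let $u\to0$. ∎

### E.9 Proof of Lemma 9

**Nondegeneracy.** This is the standard covering argument. On $\{\|f\|_{C^{2,\alpha}}\le\Lambda\}$, a degenerate critical point forces one of the $Cu^{-d}$ points of a $u$-net to satisfy
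$$|\nabla f|\le\Lambda u,\qquad|\det\nabla^2f|\le C\Lambda^du^\alpha.$$
At a fixed point, the gradient and Hessian are independent nondegenerate Gaussians. The total probability is at most $C\Lambda^d\,\mathbb P(|\det\nabla^2f(0)|\le C\Lambda^du^\alpha)$. Let $u\to0$, and then $\Lambda\to\infty$.

**Distant near-maximizers.** We claim that, for $u,\eta\in(0,1]$,
$$\mathbb P\big(\exists x:\ |x-x^\star|\ge u,\ f(x)\ge f^\star-\eta\big)\le C\eta/u^2.\tag{9}$$
The proof quantifies the usual convexity argument for uniqueness of Gaussian maxima; related bounds are discussed in [5].

For a suitable Gaussian function $g$, the space $\mathcal H$ contains $g$ and its products with the coordinate functions. Since $g$ is bounded below on $\mathcal X$, for any $x,x'\in\mathcal X$ one of these $d+1$ functions satisfies $|h(x)-h(x')|\ge c|x-x'|$. For each such $h$, put
$$\Xi_h=\max_{\mathcal X}(f+\theta h)+\max_{\mathcal X}(f-\theta h)-2f^\star\ge0.$$
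For $0<\theta\le1$, the Cameron–Martin formula and Cauchy–Schwarz give
$$\mathbb E\Xi_h\le2\|f^\star\|_{L^2}\big(\cosh(\theta^2\|h\|_{\mathcal H}^2)-1\big)^{1/2}\le C\theta^2.$$
Take $\theta=2\eta/(cu)$; if this exceeds one, (9) is trivial. On the event in (9), some $\Xi_h\ge\theta cu-\eta=\eta$. Markov's inequality proves (9).

**Nearby stationary points.** We may assume that $\eta$ is small. Put $u=\eta^{1/(2+\alpha)}$ and $\Lambda=\log(1/\eta)$. Except with probability $C\eta$, we have $\|f\|_{C^{2,\alpha}}\le\Lambda$, and we work on this event.

On a face of dimension $l\ge1$, the points within $2u$ of its boundary are covered by $Cu^{1-l}$ balls of radius $u$. A stationary point in this part of the open face makes all $l$ tangential derivatives at one center at most $\Lambda u$ in absolute value. So, except with probability $C\Lambda^du$, every coordinate of every stationary point lies in $\{0,1\}\cup[2u,1-2u]$.

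Now let $a\ne x^\star$ be stationary, with $f(a)\ge f^\star-\eta$. If $|a-x^\star|\ge u$, then (9) applies. Otherwise the two points lie in the same open face. Let
$$v=\frac{a-x^\star}{|a-x^\star|},\qquad\varphi(t)=f(x^\star+tv)\quad(0\le t\le u).$$
This segment stays in $\mathcal X$, and $\varphi'(0)=\varphi'(|a-x^\star|)=0$. By Rolle's theorem, $\varphi''$ vanishes somewhere in $(0,u)$. Hence $|\varphi''|\le\Lambda u^\alpha$ on $[0,u]$, and $\varphi(u)\ge f^\star-\Lambda\eta$. By (9), this has probability at most $C\Lambda u^\alpha$.

Adding these bounds gives $C\eta^c$. ∎
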